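\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,enumitem}
\usepackage[boxed,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}

\title{The evaluation complexity of global optimization from Hermite data\\ in native spaces of Gaussian mixture kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trust-region methods with Hermite kernel surrogates assume that the objective lies in the native space of a kernel, and they find stationary points. We bound from both sides the number of value and gradient evaluations that global minimization requires on the unit ball of this space. The kernel may be any twice differentiable scale mixture of Gaussians. The data are exact, algorithms may be randomized and may evaluate anywhere in a ball of radius $R$ in $\R^p$, and only evaluations are counted. For accuracy $\tau$, the logarithm of the complexity is $p\log(1+R^2t(\tau)/p)$, where $t(\tau)$ is a quantile of the mixing measure. This holds up to absolute factors, a constant rescaling of $\tau$ and an additive term $O(\log(1/\tau))$. In particular, the Gaussian kernel with a fixed shape parameter has the curse of dimensionality on $[-1,1]^p$, even for randomized algorithms with exact gradients. On a ball of fixed radius, the supremum of the complexity over all dimensions is polynomial in $1/\tau$ if and only if the kernel is real analytic. It is $\tau^{-2+o(1)}$ for entire kernels and $\exp(\Theta(\tau^{-2/\nu}))$ for Mat\'ern kernels of order $\nu>1$.
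\end{abstract}

\section{Introduction}

Many design problems take the form
\begin{align}\label{eq:problem}
\min_{x\in\cP}J(x),\qquad \cP\subset\R^p,
\end{align}
with an objective $J$ that is expensive to evaluate. Under a partial differential equation constraint, for example, the value $J(x)$ costs a state solve and the gradient $\nabla J(x)$ costs an additional adjoint solve. The natural measure of cost is then the number of points at which the Hermite data $(J(x),\nabla J(x))$ are computed.

Ullmann, Ehring, Herkert and Haasdonk \cite{UEHH} interpolate these data with a kernel $k$ and define a trust region through the interpolation error bound. Their Hermite kernel trust-region (HKTR) algorithm assumes that $J$ belongs to the native space $\cH_k$ and uses an estimate of its norm. The analysis in \cite{UEHH} concerns stationary points. The authors motivate kernels by their resistance to the curse of dimensionality, but they also suggest that the information in the sampled data limits all such methods. This raises the question of what a native norm bound and Hermite data are worth. How many evaluations are needed to solve \eqref{eq:problem} globally, and for which kernels and shape parameters is the curse avoided?

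In a fixed dimension, Bull \cite{Bull} found the optimal rate $n^{-\nu/p}$ for Mat\'ern kernels and function values, with constants that depend on $p$. Xu et al.\ \cite{Xu} bound the deterministic complexity from below by metric entropy, and Krieg \cite{Krieg} compares randomized and deterministic optimization on convex symmetric classes. Lower bounds for kernel bandits hide a peak under observation noise \cite{SBC}. With exact data, the usual argument hides a compactly supported bump, and analytic kernels admit no such bumps.

Randomization matters in high dimensions. Building on Math\'e \cite{Mathe}, Kunsch \cite{Kunsch} showed that random linear functionals can break the curse for uniform approximation in reproducing kernel Hilbert spaces. These functionals are not point evaluations. Uniform learning from random function values on spheres is studied in \cite{CLW}. Sampled gradients are used to find active subspaces \cite{Constantine}, and for objectives of low effective dimension their number need not depend on $p$ \cite{CLMO}. We assume no such structure, and we know of no published two-sided bounds for \eqref{eq:problem} that are uniform in the kernel, the dimension and the accuracy.

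We consider twice differentiable scale mixtures of Gaussians, objectives with $\|J\|_{\cH_k}\le1$, and randomized algorithms with exact Hermite data in a ball of radius $R$. The set $\cP$ lies between this ball and its inscribed cube. The contributions are the following.
\begin{enumerate}
\item We determine the logarithm of the number of evaluations needed for accuracy $\tau$, for all such kernels and all $p$ and $R$. The bounds match up to absolute factors, a constant rescaling of $\tau$ and an additive term $O(\log(1/\tau))$ (Theorem~\ref{thm:main}).
\item The lower bound covers analytic kernels and arbitrarily clustered points. For the Gaussian kernel with shape parameter $\varepsilon$ on $[-1,1]^p$ and fixed $\tau<1/8$, the complexity is polynomial in $p$ exactly when $\varepsilon^2=O(p^{-1}\log p)$. For fixed $\varepsilon$ it is exponential, although polynomially many general linear functionals suffice (Section~\ref{sec:gauss}).
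\item On a ball of fixed radius, a bound that is polynomial in $1/\tau$ and independent of $p$ exists if and only if the kernel is real analytic. For entire kernels the optimal exponent is exactly two (Section~\ref{sec:analytic}).
\end{enumerate}

Section~\ref{sec:kernels} provides the facts on native spaces and the interpolation lemma behind the lower bound. Section~\ref{sec:main} states and proves the complexity bounds. Section~\ref{sec:examples} evaluates them for common kernels, and Section~\ref{sec:conclusion} concludes. One estimation lemma is proved in the appendix.

\section{Hermite interpolation with mixtures of Gaussians}\label{sec:kernels}

We write $|\cdot|$ for the Euclidean norm and $g_t(x,y):=\exp(-t|x-y|^2/2)$. The native space of $g_t$ on $\R^q$ is $\cH_t(\R^q)$, with norm $\|\cdot\|_t$. The \emph{Hermite data} of a function on a finite set are its values and gradients there.

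\begin{definition}[Gaussian mixture kernel]\label{def:kernel}
Let $\rho$ be a probability measure on $(0,\infty)$ with $\int t\,d\rho(t)<\infty$. The associated kernel and its quantile function are
\[
k(x,y):=\int g_t(x,y)\,d\rho(t),\qquad t(\tau):=\inf\{t>0\mid\rho((t,\infty))\le\tau^2\},\quad 0<\tau<1 .
\]
\end{definition}

By Schoenberg's theorem \cite{Sch38}, these are the radial $C^2$ kernels that are positive definite in every dimension, vanish at infinity and satisfy $k(x,x)=1$. They include the Gaussian, the inverse multiquadrics and the Mat\'ern kernels of order $\nu>1$. They do not include the compactly supported Wendland kernels. Functions $J\in\cH_k:=\cH_k(\R^p)$ are continuously differentiable \cite[Theorem 10.45]{Wendland} and satisfy $|J(x)|\le\|J\|_{\cH_k}$. Moreover, $t(\tau)>0$ and
\begin{align}\label{eq:quantile}
\rho\big((t(\tau),\infty)\big)\le\tau^2\le\rho\big([t(\tau),\infty)\big).
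\end{align}

We use four standard facts, see \cite{Aronszajn} and \cite[Chapter 10]{Wendland}.
\begin{enumerate}[label=(F\arabic*)]
\item The functions $(t^{|\mathbf j|}/\mathbf j!)^{1/2}x^{\mathbf j}e^{-t|x|^2/2}$, with $\mathbf j\in\mathbb N_0^q$ of total degree $|\mathbf j|$, form an orthonormal basis of $\cH_t(\R^q)$. In particular, $f(x)e^{-t|y|^2/2}$ has the same norm in $\cH_t(\R^q\times\R^{p-q})$ as $f$ has in $\cH_t(\R^q)$.
\item Since $g_sg_t=g_{s+t}$, we have $\|fh\|_{s+t}\le\|f\|_s\|h\|_t$.
\item The Fourier transform of $g_t(\cdot,0)$ is $(2\pi/t)^{q/2}e^{-|\omega|^2/(2t)}$. Hence $\|f\|_{L^2(\R^q)}^2\le(2\pi/t)^{q/2}\|f\|_t^2$, and $\|f\|_t^2\le(t/s)^{q/2}\|f\|_s^2$ for $s\le t$.
\item If $J=\int J_t\,d\rho(t)$ pointwise, then $\|J\|_{\cH_k}^2\le\int\|J_t\|_t^2\,d\rho(t)$.
\end{enumerate}

The next lemma replaces compactly supported bumps. It shows that the Hermite data of a randomly placed peak are usually also the data of a function whose norm is far below $M^{-1/2}$, where $M$ is the dimension of the underlying space. No separation of the points is needed. The idea is to interpolate a fourth root of the peak and to raise the interpolant to the fourth power.

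\begin{lemma}[Small interpolants of a peak]\label{lem:peak}
Let $q\ge1$ and $t,\sigma>0$ with $a:=t\sigma^2\ge1$. There are a subspace $S\subset\cH_t(\R^q)$ of finite dimension $M$ and functions $h_v\in S$, $v\in[-\sigma,\sigma]^q$, with $\|h_v\|_t\le1$ and $h_v(v)\ge0.9$, such that the following holds. Let $X\subset\R^q$ have at most $n$ points, and let $d_X(v)$ be the least norm of a function in $S$ with the same Hermite data on $X$ as $h_v$. Then, for $v$ uniform on $[-\sigma,\sigma]^q$,
\[
\E\big(M\,d_X(v)^2\big)^{1/4}\le n(q+1)\,(4500/a)^{q/4}.
\]
\end{lemma}

\begin{proof}
Put $L:=\lfloor10qa\rfloor$ and, with $P$ ranging over polynomials,
\[
U:=\{e^{-t|x|^2/8}P\mid\deg P\le L\}\subset\cH_{t/4}(\R^q),\qquad S:=\{e^{-t|x|^2/2}P\mid\deg P\le4L\}.
\]
Fourth powers of elements of $U$ lie in $S$, and $M=\binom{q+4L}{q}\le(e(1+40a))^q\le(112a)^q$.

Let $u_v\in U$ represent evaluation at $v$ on $U$. By (F1), $u_v(v)=\|u_v\|_{t/4}^2$ is the probability that a Poisson variable with mean $t|v|^2/4\le qa/4$ is at most $L$. By Markov's inequality it lies in $[39/40,1]$. Thus $h_v:=u_v^4$ satisfies $h_v(v)\ge0.9$, and $\|h_v\|_t\le1$ by (F2).

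The representers in $U$ of the Hermite functionals on $X$ span a space of dimension at most $n(q+1)$. Let $(w_i)$ be an orthonormal basis of it. The projection $s_v:=\sum_iw_i(v)w_i$ of $u_v$ has the same Hermite data on $X$ as $u_v$. By the product rule, $s_v^4\in S$ has the same data as $h_v$. Therefore (F2) gives
\[
d_X(v)^{1/2}\le\|s_v\|_{t/4}^2=\sum_iw_i(v)^2 .
\]
By (F3), $\E\,w_i(v)^2\le(2\sigma)^{-q}(8\pi/t)^{q/2}=(2\pi/a)^{q/2}$. The claim follows from $112\cdot4\pi^2\le4500$.
\end{proof}

\section{Evaluation complexity of global optimization}\label{sec:main}

Section~\ref{sec:setting} fixes the model and states the main results. The lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:sphere} treats recovery on a single sphere, from which Section~\ref{sec:algorithm} builds the algorithm for the upper bound. Section~\ref{sec:tr} returns to the trust-region method. The standard probabilistic inequalities that we use by name can be found in \cite{BLM}.

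\subsection{Assumptions and main results}\label{sec:setting}

\begin{assumption}[Problem class]\label{ass}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The kernel $k$ is as in Definition~\ref{def:kernel}, and $\|J\|_{\cH_k}\le1$. \textnormal{Any other known norm bound only rescales the accuracy.}
\item The set $\cP$ is compact and $[-R/\sqrt p,R/\sqrt p]^p\subseteq\cP\subseteq B_R:=\{x\in\R^p\mid|x|\le R\}$.
\item One evaluation returns $J(x)$ and $\nabla J(x)$ exactly, at a point $x\in B_R$. \textnormal{The lower bounds hold even if all of $\R^p$ is allowed. If $\cP\ne B_R$, the upper bound uses points outside $\cP$.}
\end{enumerate}
\end{assumption}

\begin{definition}[Evaluation complexity]
Let $n(\tau,p)$ be the least $n$ for which a measurable, adaptive, randomized algorithm with at most $n$ evaluations returns, for every $J$ as above, a point $\hat x\in\cP$ that satisfies $J(\hat x)\le\min_{\cP}J+\tau$ with probability at least $2/3$.
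\end{definition}

The bounds are expressed through
\[
\Lambda(p,\lambda):=p\log(1+\lambda/p).
\]
This function increases in both arguments and is concave in $\lambda$. It satisfies $\log(1+\lambda)\le\Lambda(p,\lambda)\le\lambda$ and tends to $\lambda$ as $p\to\infty$.

\begin{theorem}[Two-sided complexity bound]\label{thm:main}
There are absolute constants $c,C>0$, and for each $\eta\in(0,1)$ a constant $C_\eta$ depending only on $\eta$, such that under Assumption~\ref{ass}, for all $p\ge1$, $R>0$ and $0<\tau<1/8$,
\[
c\,\Lambda\big(p,R^2t(8\tau)\big)-C\;\le\;\log\big(1+n(\tau,p)\big)\;\le\;(2+\eta)\log\frac1\tau+C_\eta\Big(1+\Lambda\big(p,R^2t(\tau/34)\big)\Big).
\]
The upper bound is attained with random points that do not depend on $J$. Their data yield a surrogate $\hat J$ with $\sup_{B_R}|J-\hat J|\le\tau/2$ with probability at least $2/3$.
\end{theorem}

\begin{theorem}[The exponent two cannot be lowered]\label{thm:two}
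Under Assumption~\ref{ass}, for each $k$, $R$ and $\eta\in(0,1)$ there is $\tau_1>0$ such that $n(\tau,p)\ge\tau^{-2+\eta}$ whenever $\tau\le\tau_1$ and $p\ge\tau^{-\eta}$.
\end{theorem}

\subsection{Lower bounds}\label{sec:lower}

Since the observations contain no noise, we make Gaussian noise a part of the objective and plant a peak in it. Gaussian priors are a classical tool for randomized lower bounds \cite{Heinrich}, and a planted signal is used in the same way for matrix--vector queries in \cite{SEAR}. We need the following form of this argument.

\begin{lemma}[Undetected shifts]\label{lem:shift}
Let $\xi$ be a standard Gaussian vector in a finite-dimensional Hilbert space, and let $h$ be a fixed vector. Consider a deterministic algorithm that adaptively evaluates a bounded number of linear functionals of its input. Let $V(\xi)$ be the span of their representers on input $\xi$. For every set $E$ of inputs that is determined by the answers, and every $\theta>0$,
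\[
\Prob(\xi-h\in E)\ge\Prob\big(\xi\in E,\ \|\Pi_{V(\xi)}h\|\le\theta\big)-\theta/2 .
\]
\end{lemma}

\begin{proof}
Orthonormalize the representers in the order of their use and discard dependent ones. Each resulting vector $e_i$ is determined by the earlier answers. Given these, the $i$-th answer has law $\mathcal N(0,1)$ on input $\xi$ and $\mathcal N(-\langle e_i,h\rangle,1)$ on input $\xi-h$. Interrupt the algorithm just before $\sum_i\langle e_i,h\rangle^2$ would exceed $\theta^2$. By the chain rule, the two laws of the interrupted sequence of answers have relative entropy at most $\theta^2/2$. By Pinsker's inequality their total variation distance is at most $\theta/2$. Apply this to the event that the run is not interrupted and its answers place the input in $E$.
\end{proof}

Both lower bounds use the following conventions. For $1\le q\le p$ put $\sigma:=R/\sqrt{2q}$. The normalized indicator vectors of $q$ disjoint blocks of $\lfloor p/q\rfloor\ge p/(2q)$ coordinates are orthonormal. Completing them to a basis gives orthonormal coordinates $(x,y)\in\R^q\times\R^{p-q}$ in which
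\[
[-\sigma,\sigma]^q\times\{0\}\subset\cP .
\]
We let the algorithm evaluate at its output as well, so it uses at most $n+1$ points. By averaging over its random seed, it suffices to find a random $J$ such that every deterministic algorithm satisfies
\begin{align}\label{eq:yao}
\Prob\big(\|J\|_{\cH_k}\le1\text{ and }J(\hat x)>\min\nolimits_{\cP}J+\tau\big)>1/3 .
\end{align}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $t_0:=t(8\tau)$, $\lambda:=R^2t_0$ and $a_0:=t_0\sigma^2=\lambda/(2q)$. We claim that, for every $1\le q\le p$,
\begin{align}\label{eq:explicit}
1+n(\tau,p)\ge\frac{(a_0/4500)^{q/4}}{3200\,(q+1)} .
\end{align}
Suppose that $n+1$ is smaller than the right-hand side. In particular, $a_0\ge1$.

\emph{Step 1: the objectives.} Put $t_j:=t_0(1+1/q)^j$, $I_j:=[t_j,t_{j+1})$ and $m_j:=\rho(I_j)$ for $j\ge0$. By \eqref{eq:quantile} we can keep finitely many indices $j$ such that $m:=\sum_jm_j\ge32\tau^2$. Let $S_j$, $M_j$, $h_{j,v}$ and $d_{j,X}$ be given by Lemma~\ref{lem:peak} for $t_j$ and $\sigma$. For $F=(F_j)\in\bigoplus_jS_j$ define
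\[
J_F(x,y):=\sum_jF_j(x)\int_{I_j}e^{-t|y|^2/2}\,d\rho(t),\qquad \|F\|_*^2:=\sum_j\frac{m_j}{m}\|F_j\|_{t_j}^2 .
\]
From (F1), (F3), (F4) and $(1+1/q)^{q/2}\le\sqrt e$ we obtain
\begin{align}\label{eq:JF}
\|J_F\|_{\cH_k}\le e^{1/4}\sqrt m\,\|F\|_*,\qquad\sup|J_F|\le\sum_jm_j\|F_j\|_{t_j}\le m\|F\|_* .
\end{align}
The objective is $J:=J_F/(2\sqrt m)$. When the algorithm evaluates at $(x,y)$, we reveal the Hermite data of every $F_j$ at $x$. These determine the Hermite data of $J$ at $(x,y)$.

\emph{Step 2: noise alone.} Let $N$ be the standard Gaussian vector of $\bigoplus_jS_j$ for the norm
\[
\|F\|_\circ^2:=400\sum_jM_j\|F_j\|_{t_j}^2 .
\]
Then $\E\|N\|_*^2=1/400$, so $\|N\|_*\le1/4$ with probability at least $0.96$. Let $E$ be the set of inputs $F$ for which the output satisfies $J_F(\hat x)\ge-m/4$. It is determined by the answers, and $\Prob(N\in E)\ge0.96$ by \eqref{eq:JF}.

\emph{Step 3: the planted peak.} Let $v$ be uniform on $[-\sigma,\sigma]^q$ and independent of $N$, and put $h_v:=(h_{j,v})_j$. Let $X$ consist of the $x$-components of the points evaluated on input $N$. It is independent of $v$, and
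\[
\|\Pi_{V(N)}h_v\|_\circ^2=400\sum_jM_j\,d_{j,X}(v)^2 .
\]
The fourth root is subadditive and $(1+1/q)^q\ge2$. Hence Lemma~\ref{lem:peak} gives
\[
\E\|\Pi_{V(N)}h_v\|_\circ^{1/2}\le\sqrt{20}\,(n+1)(q+1)(4500/a_0)^{q/4}\sum_{j\ge0}2^{-j/4}\le\frac{7\sqrt{20}}{3200}\le\frac1{100}.
\]
So $\|\Pi_{V(N)}h_v\|_\circ\le1/25$ with probability at least $0.95$. Applying Lemma~\ref{lem:shift} for each $v$ and averaging, we get $\Prob(N-h_v\in E)\ge0.96-0.05-0.02=0.89$.

Now take $F:=N-h_v$. With probability at least $0.85$, both $F\in E$ and $\|N\|_*\le1/4$ hold. In that case $\|F\|_*\le5/4$, so $\|J\|_{\cH_k}\le1$ by \eqref{eq:JF}. Also $J_F(v,0)\le(0.25-0.9)m$, and therefore
\[
J(\hat x)-J(v,0)\ge\frac{0.4\,m}{2\sqrt m}\ge0.2\sqrt{32}\,\tau>\tau .
\]
This proves \eqref{eq:yao}, and with it \eqref{eq:explicit}.

\emph{Step 4: choice of $q$.} With $q+1\le16^{q/4}$ and $C_1:=144000$, inequality \eqref{eq:explicit} gives
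\[
\log(1+n(\tau,p))\ge\frac q4\log\frac{\lambda}{C_1q}-9 .
\]
If $\lambda<C_1^2$, the assertion is trivial because $\Lambda(p,\lambda)\le\lambda$. Otherwise take $q:=\min\{p,\lfloor\lambda/C_1^2\rfloor\}$. Then $\lambda/q\ge C_1^2$, and the first term is at least $\Lambda(q,\lambda)/16$. If $q=p$, we are done. If $q<p$, then $\Lambda(q,\lambda)\ge q\ge\lambda/(2C_1^2)\ge\Lambda(p,\lambda)/(2C_1^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Fix $l\ge2$ with $2/(l-1)<\eta$ and a bounded interval $I$ with $\rho(I)>0$. Constants in this proof depend only on $k$, $R$ and $l$. The function $\psi(z):=\int_It^{l/2}e^{-t|z|^2/2}\,d\rho(t)$ lies between two positive constants $\psi_-$ and $\psi_+$ on $B_R$. For $l\le q\le p$, let $M:=\binom ql\ge(q/l)^l$. Index $\mathbf c\in\R^M$ by the $l$-element subsets $A\subset\{1,\dots,q\}$ and put
\[
P_{\mathbf c}(x):=\sum_A\mathbf c_A\prod_{i\in A}x_i,\qquad J_{\mathbf c}(x,y):=\psi(x,y)P_{\mathbf c}(x).
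\]
Then $\|J_{\mathbf c}\|_{\cH_k}\le|\mathbf c|$ by (F1) and (F4). One evaluation is determined by $q+1$ linear functionals of $\mathbf c$, which we reveal. For $v$ uniform on $\{-\sigma,\sigma\}^q$, the unit vector $\mathbf e_v:=\sigma^{-l}M^{-1/2}(\prod_{i\in A}v_i)_A$ satisfies
\begin{align}\label{eq:ev}
\E\,\mathbf e_v\mathbf e_v^T=\frac1M\,\mathrm{Id},\qquad J_{\mathbf c}(v,0)=\beta_v\langle\mathbf c,\mathbf e_v\rangle,\quad\text{where }\beta_v\ge\beta:=\psi_-\Big(\frac{R^2}{2l}\Big)^{l/2}.
\end{align}

Let $\xi$ be standard Gaussian in $\R^M$ and $N:=\xi/(20\sqrt M)$. For $|x|,|x'|\le R$, the increment $P_\xi(x)-P_\xi(x')$ has standard deviation at most $|x^{\otimes l}-x'^{\otimes l}|\le lR^{l-1}|x-x'|$. As $P_\xi(0)=0$, the Sudakov--Fernique inequality gives $\E\sup_{|x|\le R}|P_\xi(x)|\le2lR^l\sqrt q$. Hence, with probability at least $0.92$,
\[
|N|\le1/4\qquad\text{and}\qquad\sup\nolimits_{B_R}|J_N|\le C_2\,q^{(1-l)/2}.
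\]
Let $q\ge l$ be minimal with $C_2q^{(1-l)/2}\le\tau$, and put $\alpha:=4\tau/\beta$. For small $\tau$ we have $q\le C_3\tau^{-2/(l-1)}\le p$ and $\alpha\le1/2$.

Let $E$ be the set of $\mathbf c$ with $J_{\mathbf c}(\hat x)\ge-\tau$, so that $\Prob(N\in E)\ge0.92$. The vector $N$ is standard Gaussian for the norm $20\sqrt M|\cdot|$. By \eqref{eq:ev}, the mean square of $\Pi_{V(N)}\alpha\mathbf e_v$ in this norm is at most $400\alpha^2(n+1)(q+1)$. Suppose that this number is at most $0.05/25^2$. Then Lemma~\ref{lem:shift} with $\theta=1/25$ gives $\Prob(N-\alpha\mathbf e_v\in E)\ge0.85$. With probability at least $0.77$, the objective $J:=J_{N-\alpha\mathbf e_v}$ thus has norm at most one and satisfies $J(\hat x)\ge-\tau$ and $J(v,0)\le-3\tau$. This is \eqref{eq:yao}. Consequently $(n(\tau,p)+1)(q+1)\ge\tau^{-2}/C_4$, which implies the claim for small $\tau$.
\end{proof}

If an evaluation returns all derivatives up to a fixed order $d$, both proofs remain valid with $q+1$ replaced by $\binom{q+d}{d}\le\min\{2^{q+d},(q+1)^d\}$ and with $2d/(l-1)<\eta$. Only $C$ and $\tau_1$ change. The bounds of both theorems are therefore not improved by Hessians or by derivatives of any fixed order.

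\subsection{Recovery on one sphere}\label{sec:sphere}

Fix $0<r\le R$ and consider $f(u):=J(ru)$ on the unit sphere with its uniform probability measure. Let $\mathbb H_l$ be the space of spherical harmonics of degree $l$, let $D_l$ be its dimension, and let $f_l$ be the projection of $f$ onto it. We refer to \cite{DaiXu} for these spaces. For $p=1$ only the degrees $0$ and $1$ occur. Write $f_{<K}:=\sum_{l<K}f_l$.

Let $D_lG_l(\langle u,u'\rangle)$ be the reproducing kernel of $\mathbb H_l\subset L^2$, so that $G_l(1)=1$. We have
\[
k(ru,ru')=\sum_{m\ge0}a_m\langle u,u'\rangle^m,\qquad a_m:=\int e^{-tr^2}\frac{(tr^2)^m}{m!}\,d\rho(t).
\]
Each power $\langle u,u'\rangle^m$ is a convex combination of $G_0,\dots,G_m$ \cite{Sch42}. The kernel therefore equals $\sum_lb_lG_l$, with $b_l\ge0$, $\sum_lb_l=1$ and $\sum_{l\ge K}b_l\le\sum_{m\ge K}a_m$. Restriction does not increase the native norm, so $\sum_lD_l\|f_l\|_{L^2}^2/b_l\le1$. Together with $\sup|f_l|\le\sqrt{D_l}\|f_l\|_{L^2}$ this gives
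\begin{align}\label{eq:harm}
\sum_lD_l\|f_l\|_{L^2}^2\le1,\qquad\sup|f-f_{<K}|\le\Big(\sum_{m\ge K}a_m\Big)^{1/2}.
\end{align}

At a random point, $f_l$ has size at most about $D_l^{-1/2}$, so lower degrees can dominate it. We remove them exactly by sampling a great circle. Let $l\ge1$ and $j:=l-1$. Draw a uniformly distributed orthonormal pair $(u,v)$, and let $Q$ be the orthogonal projection onto $\{u,v\}^\perp$. Put $z(\theta):=u\cos\theta+v\sin\theta$, $\theta_i:=2\pi i/(2j+1)$, $\zeta:=u+\ii v$ and
\begin{align}\label{eq:Y}
Y:=\frac1{2j+1}\sum_{i=0}^{2j}\cos(j\theta_i)\,Q\nabla_Sf(z(\theta_i)),\qquad w:=\operatorname{Re}\zeta^{\otimes j}.
\end{align}
Here $\nabla_S$ is the tangential gradient. Since $Q\nabla_Sf(z(\theta))=rQ\nabla J(rz(\theta))$, the vector $Y$ costs $2l-1$ evaluations. We identify tensors with multilinear forms and write $f_l(x)=T(x,\dots,x)$ with $T$ symmetric and traceless.

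\begin{lemma}[Gradients on a random great circle]\label{lem:circle}
Let $p\ge\max\{5,2j\}$ and let $b\ge2$ be even. There is a number $\kappa\ge l\,4^{-j-2}j!\,p^{-j}$, depending only on $p$ and $l$, such that for all unit vectors $y_1,\dots,y_j$,
\[
\E[w\otimes Y]=\kappa T,\qquad\E|Y|^2\le l^2j!\,(2/p)^j,\qquad\big(\E|w(y_1,\dots,y_j)|^b\big)^{1/b}\le(4bj/p)^{j/2}.
\]
\end{lemma}

\begin{proof}
Let $Y_h$ be \eqref{eq:Y} with $h$ in place of $f$. For $h\in\mathbb H_m$, viewed as a homogeneous polynomial, $Q\nabla_Sh=Q\nabla h$ on the circle. Since $z(\theta)=(\zeta e^{-\ii\theta}+\bar\zeta e^{\ii\theta})/2$, this is a trigonometric polynomial of degree at most $m-1$. For degrees up to $j$, the sum in \eqref{eq:Y} returns the real part of the coefficient of $e^{-\ii j\theta}$. Hence
\begin{align}\label{eq:filter}
Y_h=0\ \text{ for }m<l,\qquad Y_{f_l}=2^{-j}l\,Q\,T(w,\cdot),
\end{align}
where $T(w,\cdot)$ is the contraction of $T$ with $w$.

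\emph{Moments.} Each $z(\theta_i)$ is uniform on the sphere. By \eqref{eq:filter}, Minkowski's inequality and \eqref{eq:harm},
\[
\E|Y|^2\le\sum_{m\ge l}m(m+p-2)\|f_m\|_{L^2}^2\le\sup_{m\ge l}\frac{m(m+p-2)}{D_m}\le\sup_{m\ge l}\frac{m\cdot m!\,(p-2)!}{(m+p-3)!},
\]
because $D_m=(2m+p-2)(m+p-3)!/(m!\,(p-2)!)$. Consecutive terms of the last sequence have the ratio $(m+1)^2/(m(m+p-2))\le1$. So the supremum is at most $l\cdot l!/(p-1)^j\le l^2j!(2/p)^j$. For even $s$ we have $\E u_1^s\le(s/p)^{s/2}$. The bound for $w$ follows from $|w(y_1,\dots,y_j)|\le\prod_i(|\langle u,y_i\rangle|+|\langle v,y_i\rangle|)$ and H\"older's inequality, with $s=bj$. For $j=0$ we have $w=1$.

\emph{Expectation.} The linear map $\Phi(h):=\E[w\otimes Y_h]$ is continuous on the Sobolev space $H^1$ of the sphere and commutes with rotations. Extend it and $\langle\cdot,\cdot\rangle$ complex linearly. Let $\chi:=(e_1+\ii e_2)/\sqrt2$ and $h_m:=\langle\chi,\cdot\rangle^m$, a complex harmonic of degree $m$. The rotation of the first two coordinates that maps $\chi$ to $e^{\ii\theta}\chi$ multiplies $h_m$, and thus $\Phi(h_m)$, by $e^{\ii m\theta}$. On tensors of order $l$ these rotations have only the frequencies $-l,\dots,l$, and the frequency $l$ occurs only for multiples of $\chi^{\otimes l}$. Hence $\Phi(h_m)=0$ for $m>l$, and $\Phi(h_l)=\kappa\chi^{\otimes l}$ for some $\kappa$. By irreducibility, the rotations of $h_m$ span the complexification of $\mathbb H_m$. With \eqref{eq:filter} we conclude that $\Phi(f)=\kappa T$.

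\emph{The size of $\kappa$.} Pairing $\Phi(h_l)$ with $\bar\chi^{\otimes l}$ and using \eqref{eq:filter} gives
\[
\kappa=2^{-j}l\,\E\big[|\langle w,\chi^{\otimes j}\rangle|^2\,|Q\chi|^2\big].
\]
Multiplying $\zeta$ by a phase changes neither its law nor $Q$. For $j\ge1$, the average of the first factor over this phase is
\[
\tfrac14\big(|\langle\zeta,\chi\rangle|^{2j}+|\langle\bar\zeta,\chi\rangle|^{2j}\big)\ge\tfrac14|\langle u,\chi\rangle|^{2j}\ge2^{-j-2}u_1^{2j}.
\]
The last bound also holds for $j=0$, when the factor is one. Next, $|Q\chi|^2\ge(1-u_2^2-v_2^2)/2$. Given $u_1$, both $u_2^2$ and $v_2^2$ have mean at most $1/(p-1)$, so $|Q\chi|^2$ has conditional mean at least $1/4$. Finally, $\E u_1^{2j}=\prod_{i=0}^{j-1}(2i+1)/(p+2i)\ge j!\,p^{-j}$ for $p\ge2j$.
\end{proof}

The powers of $p$ cancel when the three bounds are combined:
\begin{align}\label{eq:cancel}
\kappa^{-1}\,\big(l^2j!(2/p)^j\big)^{1/2}\,(4bj/p)^{j/2}\le16\,(128\,e\,b)^{j/2}.
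\end{align}
Thus $T$ can be estimated at any single point at a cost independent of $p$. The next lemma does this at all points simultaneously, almost at the Monte Carlo rate. It combines principal subspaces of the samples, as in \cite{Constantine}, with clipped empirical means. For a related use of sampling to approximate tensors in the spectral norm, see \cite{VKKV}.

\begin{lemma}[Uniform estimation of a symmetric tensor]\label{lem:tensor}
Let $l\ge1$, $b>4$, and let $n$ be a power of two. Let $w$ be a random $(l-1)$-linear form on $\R^p$ and $Y$ a random vector such that $T:=\E[w\otimes Y]$ is symmetric, $\E|Y|^2\le1$, and $\E|w(y_1,\dots,y_{l-1})|^b\le1$ for all unit vectors $y_i$. From $2n$ independent copies of $(w,Y)$, without knowledge of their law, one can compute a function $\hat T$ with
\[
\E\sup_{|x|\le1}|\hat T(x)-T(x,\dots,x)|\le C\,l^3\log(2n)\,n^{-1/2+1/(b-2)},
\]
where $C$ is an absolute constant.
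\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

\begin{lemma}[Recovery of the low degrees]\label{lem:sphere}
Let $\eta,\delta\in(0,1)$ and $K\ge1$. From at most $\exp(C_\eta(1+\Lambda(p,K)))\,\delta^{-2-\eta}$ evaluations at random points of norm $r$, chosen independently of $J$, one can compute $\hat f$ with $\E\sup|\hat f-f_{<K}|\le\delta$.
\end{lemma}

\begin{proof}
Suppose first that $p\le5K$. The dimension $D:=\sum_{l<K}D_l\le\binom{p+K}{p}$ satisfies $\log D\le p+\Lambda(p,K)\le7\Lambda(p,K)$. Estimate the coefficients of $f_{<K}$ in an orthonormal basis by averaging over $n$ uniform points. The squares of the basis functions sum to $D$, and $|f|\le1$. Hence $\E\|\hat f-f_{<K}\|_{L^2}^2\le D/n$ and $\E\sup|\hat f-f_{<K}|\le D/\sqrt n$. Take $n:=\lceil D^2/\delta^2\rceil$.

Now let $p>5K$, so that $K\le2\Lambda(p,K)$. Fix an even $b>4$ with $1/2-1/(b-2)>1/(2+\eta)$. Estimate $f_0$ by the mean of $n$ values. For each $1\le l<K$, divide $w$ and $Y$ by their moment bounds from Lemma~\ref{lem:circle}, apply Lemma~\ref{lem:tensor}, and rescale the result to an estimate of $f_l$. This takes at most $2K^2n$ evaluations. By \eqref{eq:cancel}, the expected total error is at most
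\[
CK^4(128\,e\,b)^{K/2}\log(2n)\,n^{-1/2+1/(b-2)}\le e^{C_\eta'K}n^{-1/(2+\eta)} .
\]
Take the least power of two $n$ for which the right-hand side is at most $\delta$.
\end{proof}

\subsection{The algorithm and the upper bound}\label{sec:algorithm}

Algorithm~\ref{alg} recovers $J$ on a few concentric spheres and fills the gaps by a function of minimal native norm. The constraints in line 3 define a closed convex set, so this function is unique whenever the set is non-empty.

\begin{algorithm}[ht]
\caption{Global minimization from random Hermite data}\label{alg}
\KwIn{Kernel $k$, set $\cP$, radius $R$, accuracy $\tau$, parameter $\eta\in(0,1)$.}
Set $\tau_0:=\tau/34$ and $\lambda:=R^2t(\tau_0)$. Let $K$ be the least positive integer with $(2\lambda)^K/K!\le\tau_0^2$.\\
Set $r_i:=iR/K^2$ and $\hat f^{(0)}:=J(0)$. For $i=1,\dots,K^2$, compute $\hat f^{(i)}$ by Lemma~\ref{lem:sphere} with radius $r_i$, tolerance $\delta:=\tau_0/(6K^2)$ and parameter $\eta/2$.\\
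Let $\hat J\in\cH_k$ have minimal norm subject to $|\hat J(r_iu)-\hat f^{(i)}(u)|\le2\tau_0$ for all $0\le i\le K^2$ and $|u|=1$. If there is no such function, set $\hat J:=0$.\\
\KwOut{The surrogate $\hat J$ and a minimizer $\hat x$ of $\hat J$ on $\cP$.}
\end{algorithm}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
\emph{Accuracy on the spheres.} A Poisson variable with mean at most $\lambda$ is at least $K$ with probability at most $\lambda^K/K!$. With \eqref{eq:quantile} this gives $\sum_{m\ge K}a_m\le2\tau_0^2$, so the truncation error in \eqref{eq:harm} is at most $\sqrt2\,\tau_0$. By Markov's inequality, with probability at least $2/3$ the $K^2$ estimation errors sum to at most $\tau_0/2$. In this event $J$ is feasible in line 3. Thus $h:=J-\hat J$ satisfies $\|h\|_{\cH_k}\le2$, and $|h|\le4\tau_0$ on all spheres of radius $r_i$.

\emph{Accuracy between the spheres.} Fix a unit vector $u$. Let $t\sim\rho$ and $Z\sim\mathcal N(0,1)$ be independent. Since $k(ru,r'u)=\E e^{\ii\sqrt tZ(r-r')}$, we can write $h(ru)=\E[Ae^{\ii\sqrt tZr}]$ with $\E|A|^2\le4$. Replace the exponential by its Taylor polynomial of degree $K-1$ if $t\le t(\tau_0)$, and by zero otherwise. For $|r|\le R$ the mean square of the change is at most
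\[
\frac{\lambda^K\,\E Z^{2K}}{(K!)^2}+\tau_0^2\le\frac{(2\lambda)^K}{K!}+\tau_0^2\le2\tau_0^2 .
\]
Taking real parts yields a polynomial $P$ of degree less than $K$ with $|h(ru)-P(r)|\le3\tau_0$ on $[-R,R]$. Hence $|P(\pm r_i)|\le7\tau_0$. Every $r\in[-R,R]$ is within $R/(2K^2)$ of a point $\pm r_i$, and Markov's polynomial inequality gives $\max|P'|\le(K^2/R)\max|P|$. It follows that $\max|P|\le14\tau_0$ and $\sup_{B_R}|h|\le17\tau_0=\tau/2$. In particular, $J(\hat x)\le\min_{\cP}J+\tau$.

\emph{Number of evaluations.} Since $\log K\le\Lambda(p,K)$, Lemma~\ref{lem:sphere} shows that the total number $n$ satisfies
\[
\log(1+n)\le(2+\eta/2)\log(1/\tau)+C_\eta''\big(1+\Lambda(p,K)\big).
\]
For $\theta\ge1$ and all integers $m\ge0$ we have $(2\lambda)^m/m!\le\exp(2\lambda e^\theta-\theta m)$. Therefore $K\le1+2e^\theta\lambda+(2/\theta)\log(1/\tau_0)$. By concavity and $\Lambda(p,s)\le s$,
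\[
\Lambda(p,K)\le1+2e^\theta\Lambda(p,\lambda)+(2/\theta)\log(1/\tau_0).
\]
The choice $\theta:=\max\{1,4C_\eta''/\eta\}$ completes the proof.
\end{proof}

\subsection{Relation to the Hermite kernel trust-region algorithm}\label{sec:tr}

Accepted iterates of the HKTR algorithm do not increase $J$. If it is started at the output of a successful run of Algorithm~\ref{alg}, all its accepted iterates are therefore globally $\tau$-optimal.

On the same event, $\hat J$ can be converted into a Hermite kernel interpolant. Start with $s=0$. While there is $x\in B_R$ with $|s(x)-\hat J(x)|>\tau$, evaluate at $x$, add it to the interpolation set and update the interpolant $s$ of $J$. Each update changes $s(x)$ by more than $\tau/2$, so its native norm exceeds $\tau/2$. The updates are orthogonal and $\|s\|_{\cH_k}\le1$. The process thus ends after at most $4\tau^{-2}$ evaluations, with $\sup_{B_R}|J-s|\le3\tau/2$.

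In high dimensions, this accuracy cannot be certified by the Power function $P_X$, which defines the trust region in \cite{UEHH}. Recall that $P_X(x)$ is the largest value at $x$ of a function in the unit ball of $\cH_k$ with zero Hermite data on $X$.

\begin{theorem}[Randomization is necessary]
Under Assumption~\ref{ass}, for each $l\ge2$ there is $\beta>0$, depending only on $k$, $R$ and $l$, such that the following holds for $p\ge l$. If $X$ has at most $\binom pl/(2p+2)$ points, then $\max_{\cP}P_X\ge\beta/2$. Every deterministic algorithm with accuracy $\tau<\beta/2$ needs more than $\binom pl/(2p+2)-1$ evaluations.
\end{theorem}

\begin{proof}
Use the functions $J_{\mathbf c}$ from the proof of Theorem~\ref{thm:two} with $q=p$. The Hermite functionals on $X$ span a subspace $V\subset\R^M$ of dimension at most $M/2$. By \eqref{eq:ev}, some $v$ satisfies $|\Pi_V\mathbf e_v|^2\le1/2$. For $\mathbf c:=\mathbf e_v-\Pi_V\mathbf e_v$, the function $J_{\mathbf c}$ has norm at most one, zero data on $X$, and $J_{\mathbf c}(v)\ge\beta/2$. If $X$ consists of the evaluation points and the output of a deterministic algorithm on $J=0$, then this algorithm has error at least $\beta/2$ on $-J_{\mathbf c}$.
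\end{proof}

\section{Examples}\label{sec:examples}

To apply Theorem~\ref{thm:main} to a kernel, only its quantile function is needed. Assumption~\ref{ass} is in force throughout this section.

\subsection{The Gaussian kernel with box constraints}\label{sec:gauss}

For $k(x,y)=\exp(-\varepsilon^2|x-y|^2)$ we have $t(\tau)=2\varepsilon^2$. Taking $R=\sqrt p$ gives the following result.

\begin{corollary}[Threshold for the shape parameter]
Let $\cP=[-1,1]^p$, with evaluations allowed in $B_{\sqrt p}$, and let $\tau<1/8$. With absolute constants,
\[
c\,p\log(1+2\varepsilon^2)-C\le\log(1+n(\tau,p))\le C\,p\log(1+2\varepsilon^2)+3\log(1/\tau)+C .
\]
For fixed $\tau$, the complexity is thus exponential in $p$ for every fixed $\varepsilon>0$. It is polynomial in $p$ if and only if $\varepsilon^2=O(p^{-1}\log p)$, and bounded if and only if $\varepsilon^2=O(p^{-1})$.
\end{corollary}

The last regime corresponds to length scales of order at least $\sqrt p$, a scaling that has been found effective in Bayesian optimization \cite{HHN}.

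The exponential lower bound is specific to point evaluations. By \cite[Lemma 2.3]{Kunsch}, $n$ random linear functionals achieve the expected uniform error $2\E\|\Psi\|_\infty/\sqrt n$, where $\Psi$ is the centered Gaussian field with covariance $k$. On the cube, the Sudakov--Fernique inequality gives $\E\|\Psi\|_\infty\le1+2\sqrt2\,\varepsilon p$. So $O((1+\varepsilon^2p^2)\tau^{-2})$ such functionals suffice, and no argument that applies to arbitrary linear information can prove the exponential bound.

\subsection{Mat\'ern kernels}

The normalized Mat\'ern kernel of order $\nu>1$ with shape parameter $\varepsilon$ is obtained when $\rho$ is the law of $\varepsilon^2/(2G)$, where $G$ has the gamma distribution with shape $\nu$ and scale one. Since $\Prob(G<s)\asymp s^\nu$ for bounded $s$, we have $t(\tau)\asymp\varepsilon^2\tau^{-2/\nu}$ for $\tau\le1/2$. If $\varepsilon R\ge1$ and $\tau$ is small, the inequality $\Lambda(p,\lambda)\ge\log(1+\lambda)$ absorbs the additive terms of Theorem~\ref{thm:main}.

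\begin{corollary}[Mat\'ern kernels in all dimensions]
For each $\nu>1$ there is $\tau_\nu>0$ such that, for all $p\ge1$, $\varepsilon R\ge1$ and $\tau\le\tau_\nu$,
\[
\log n(\tau,p)\asymp p\log\Big(1+\frac{\varepsilon^2R^2\tau^{-2/\nu}}{p}\Big),
\]
with constants depending only on $\nu$. For $\varepsilon R<1$ the same holds with $\tau_\nu$ and the constants depending also on $\varepsilon R$.
\end{corollary}

For fixed $p$ this agrees with, and is less precise than, the complexity $\tau^{-p/\nu}$ known for function values \cite{Bull}. The corollary shows where the growth in $p$ ends: from $p\approx\varepsilon^2R^2\tau^{-2/\nu}$ on, the complexity is $\exp(\Theta(\varepsilon^2R^2\tau^{-2/\nu}))$. The quadratic Mat\'ern kernel used in \cite{UEHH} has $\nu=5/2$, which gives $\exp(\Theta(\varepsilon^2R^2\tau^{-4/5}))$.

\subsection{Analytic kernels}\label{sec:analytic}

Write $k(x,y)=\phi(|x-y|)$, with $\phi$ even. Let $r_0\in[0,\infty]$ be the radius of convergence of the Taylor series of $\phi$ at the origin, and set $r_0:=0$ if $\phi$ is not infinitely differentiable. For $\cP=B_R$ define the dimension-independent exponent
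\[
\gamma:=\limsup_{\tau\to0}\frac{\log\sup_pn(\tau,p)}{\log(1/\tau)} .
\]

\begin{corollary}[Polynomial complexity characterizes analyticity]
With an absolute constant $c>0$, and for all $\eta\in(0,1)$,
\[
\max\{2,\;cR^2/r_0^2\}\le\gamma\le2+\eta+C_\eta R^2/r_0^2 .
\]
Hence $\gamma$ is finite if and only if $\phi$ is real analytic, and $\gamma=2$ for every $R$ if and only if $\phi$ is entire. In the latter case $\sup_pn(\tau,p)=\tau^{-2+o(1)}$.
\end{corollary}

\begin{proof}
The function $\phi$ is the characteristic function of $\sqrt tZ$. It is smooth exactly when $\rho$ has all moments, and then its Taylor series is $\sum_m(-r^2/2)^m\int t^m\,d\rho/m!$. Hence
\[
r_0^2/2=s_*:=\sup\Big\{s\ge0\ \Big|\ \int e^{st}\,d\rho(t)<\infty\Big\}.
\]
If $s_*>0$, the integral defining $\phi$ is holomorphic in a strip around $\R$, so $\phi$ is real analytic exactly when $r_0>0$. For $0<s<s_*$, Markov's inequality gives $t(\tau)\le(2/s)\log(1/\tau)+O(1)$. Conversely, if $t(\tau)\le A\log(1/\tau)$ for all small $\tau$, then $\rho((t,\infty))\le e^{-2t/A}$ for large $t$, so $s_*\ge2/A$. Thus $\limsup_{\tau\to0}t(\tau)/\log(1/\tau)=4/r_0^2$. Now use Theorems~\ref{thm:main} and~\ref{thm:two} together with $\sup_p\Lambda(p,\lambda)=\lambda$.
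\end{proof}

For the Gaussian kernel, $\gamma=2$ for every shape parameter. For the inverse multiquadric $\phi(r)=(1+\varepsilon^2r^2)^{-1/2}$ we have $r_0=1/\varepsilon$ and $\gamma\asymp1+\varepsilon^2R^2$, so here the shape parameter enters the exponent.

\section{Conclusion and outlook}\label{sec:conclusion}

For Gaussian mixture kernels, the cost of global optimization from exact Hermite data is governed by the dimension $p$ and the number $R^2t(\tau)$. Up to a polynomial factor in $1/\tau$ and a constant rescaling of $\tau$, the cost is exponential in $p$ until $p$ reaches this number. Beyond that point its logarithm changes only by a constant factor. Whether a kernel avoids the curse of dimensionality is therefore decided by its length scales relative to the radius of the domain.

These results count evaluations only. The post-processing in Algorithm~\ref{alg} uses nets of exponential size, and the constants are large. The signals extracted in \eqref{eq:Y} decay like powers of $p$, so we claim no dimension-independent bound for inexact data. We also leave open the sharp constant in front of $\Lambda$, the case of compactly supported kernels, and an upper bound for boxes that evaluates only inside the box.

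\appendix
\section{Proof of Lemma~\ref{lem:tensor}}\label{app}

\begin{proof}
Write $[s]_B$ for $s$ clipped to $[-B,B]$, and $\mathbf y=(y_1,\dots,y_{l-1})$. All arguments of $w$ and $T$ below have norm at most one. Let $n=2^L$ and $W:=n^{1/(b-2)}$. Since $\E|w(\mathbf y)-[w(\mathbf y)]_W|^2\le W^{2-b}=1/n$, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:clip}
\big|T(\mathbf y,z)-\E\big([w(\mathbf y)]_W\langle Y,z\rangle\big)\big|\le n^{-1/2}.
\end{align}

\emph{Step 1: nested subspaces.} From the first $n$ copies form $\Sigma:=\frac1n\sum_iY_iY_i^T$, and order its eigenvectors by decreasing eigenvalue. For $0\le m\le L$, let $F_m$ be spanned by the first $\min\{2^m,p\}$ of them, and put $F_{-1}:=\{0\}$. For $0\le m\le L+1$ define
\[
B_m:=2^{-m}\sqrt n,\qquad\psi_m(s):=\min\{s^2,B_m|s|\},\qquad\Gamma_m:=\sup_{|z|\le1,\ z\perp F_{m-1}}\E_Y\psi_m(\langle Y,z\rangle),
\]
where $\E_Y$ refers to an independent copy of $Y$. For the vectors $z$ in this supremum,
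\[
\frac1n\sum_i\psi_m(\langle Y_i,z\rangle)\le z^T\Sigma z\le2^{1-m}\operatorname{tr}\Sigma .
\]
The function $\psi_m$ is $2B_m$-Lipschitz and vanishes at zero. By symmetrization and the contraction principle, with independent random signs $\epsilon_i$,
\[
\E\sup_{|z|\le1}\Big(\E_Y\psi_m(\langle Y,z\rangle)-\frac1n\sum_i\psi_m(\langle Y_i,z\rangle)\Big)\le4B_m\,\E\Big|\frac1n\sum_i\epsilon_iY_i\Big|\le4\cdot2^{-m}.
\]
As $\E\operatorname{tr}\Sigma\le1$, we obtain
\begin{align}\label{eq:Gamma}
\E\,\Gamma_m\le6\cdot2^{-m}.
\end{align}

\emph{Step 2: estimation on one level.} Condition on the first $n$ copies. Let $0\le m\le L$ and $E_m:=F_m\cap F_{m-1}^\perp$, and skip the levels with $E_m=\{0\}$. Choose $1/(2l)$-nets of the unit spheres of $F_m$ and $E_m$, each with at most $(1+4l)^{2^m}$ points. For $y_1,\dots,y_{l-1}$ in the first net and $z$ in the second, estimate $T(\mathbf y,z)$ by the mean of
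\[
[w(\mathbf y)]_W\,[\langle Y,z\rangle]_{B_m}
\]
over the remaining $n$ copies. This variable is bounded by $WB_m$. Since $[s]_{B_m}^2\le\psi_m(s)$, its second moment is at most $W^2\Gamma_m$. Since $|s-[s]_{B_m}|\le\psi_m(s)/B_m$, its bias is at most $n^{-1/2}+W\Gamma_m/B_m$ by \eqref{eq:clip}.

There are at most $\exp(Cl^22^m)$ tuples $(\mathbf y,z)$. By Bernstein's inequality and a union bound, the largest estimation error $\Delta_m$ has conditional mean at most
\[
n^{-1/2}+\frac{W\Gamma_m}{B_m}+CW\Big(\sqrt{\frac{\Gamma_m\,l^22^m}{n}}+\frac{B_m\,l^22^m}{n}\Big).
\]
With \eqref{eq:Gamma} this yields $\E\Delta_m\le Cl^2Wn^{-1/2}$.

Let $\hat T_m$ be a multilinear form on $F_m^{l-1}\times E_m$ whose largest deviation from these estimates is minimal. The restriction of $T$ is a candidate, so $|\hat T_m-T|\le2\Delta_m$ on the nets. Replacing the $l$ arguments by net points one at a time changes a multilinear form by at most half its norm. Hence $\hat T_m-T$ has norm at most $4\Delta_m$ on $F_m^{l-1}\times E_m$.

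\emph{Step 3: summation over the levels.} For $|x|\le1$, let $x_m$ be the projection of $x$ onto $F_m$, and put $x_{L+1}:=x$. By the symmetry of $T$,
\[
T(x,\dots,x)=\sum_{m=0}^{L+1}\sum_{j=0}^{l-1}T\big(\underbrace{x_m,\dots,x_m}_{j},\underbrace{x_{m-1},\dots,x_{m-1}}_{l-1-j},\,x_m-x_{m-1}\big).
\]
Define $\hat T(x)$ by replacing $T$ with $\hat T_m$ for $m\le L$ and omitting the terms with $m=L+1$. In an omitted term the last argument is orthogonal to $F_L$. By \eqref{eq:clip} and $|s|\le B_m+\psi_m(s)/B_m$, such a term is bounded, uniformly in $x$, by
\[
n^{-1/2}+W\big(B_{L+1}+\Gamma_{L+1}/B_{L+1}\big).
\]
By \eqref{eq:Gamma}, this has mean at most $8Wn^{-1/2}$. Adding the errors of all $l(L+2)$ terms proves the lemma.
\end{proof}

\end{document}
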